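# A Distributionally Robust Prékopa Theorem and Its Application to Bayesian Distributionally Robust Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Su and Xu [14] introduced the Bayesian distributionally robust Nash equilibrium (BDRNE) and proved its existence for concave payoffs. Profit under logit demand is not concave, so their main application confines prices to an interval of concavity. Without ambiguity, this obstacle is removed by Prékopa's theorem that expectation preserves log-concavity. We determine when the worst-case expectation does the same. For Kullback–Leibler (KL) balls centered at $P$, the worst-case expectation of every bounded log-concave payoff is jointly log-concave in the decision and the logarithm of the radius if and only if $-\ln(1-P(A))$ is log-concave in the convex set $A$. The distributions with this property are closed under products and affine maps, and they include the Gaussian, logistic and Gumbel laws. The result is one end of a scale of theorems for Rényi balls whose other end is Prékopa's theorem. For Wasserstein balls of any order, log-concavity of $P$ suffices. We deduce existence of a BDRNE in log-concave games and in random-coefficient logit price competition, with unrestricted prices, any number of firms and any radii. Log-concavity of tastes alone is not enough: with gamma tastes, KL balls of any positive radii can destroy every pure price equilibrium.

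## 1 Introduction

Consider a game in which player $j\in\{1,\dots,n\}$ chooses $x_j$ from a convex set $\mathcal X_j$ and receives $u_j(x_j,x_{-j},\xi)$, where the random vector $\xi\in\mathbb R^l$ is revealed after all decisions are made. Suppose first that the distribution $P$ of $\xi$ is known. Under compactness and continuity, a pure equilibrium exists when each expected payoff is quasi-concave in the player's own decision [5].

Expectation does not preserve quasi-concavity, so one of two stronger properties is normally used. The first is concavity in $x_j$. The second is log-concavity in $(x_j,\xi)$: by Prékopa's theorem [16],
$$z\mapsto \mathbb E_P[f(z,\xi)]$$
is log-concave whenever $f$ and $P$ are. Price competition requires the second route, which Caplin and Nalebuff [4] made the basis of their existence theory.

When $P$ is unknown, each player may guard against the worst distribution in an ambiguity set. Existence results for such games typically assume concave payoffs or allow mixed strategies, see e.g. [8, 15]. Liu, Su and Xu [14] bring in the Bayesian criterion of Shapiro, Zhou and Lin [19]. Player $j$ has a parametric family $\{Q_\theta\}$, a posterior $\mu_j$ for $\theta$, and a ball $\mathcal Q_j^\theta$ of radius $\epsilon_j$ around each $Q_\theta$.

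**Definition 1.1 (BDRNE [14]).** A profile $x^*$ is a BDRNE if
$$x_j^*\in\arg\max_{x_j\in\mathcal X_j}\int\inf_{Q\in\mathcal Q_j^\theta}\mathbb E_Q\big[u_j(x_j,x^*_{-j},\xi)\big]\,\mu_j(d\theta),\qquad j=1,\dots,n. \tag{1.1}$$

Concavity passes through all three operations in (1.1), and this underlies [14, Theorem 2.2]. The same argument fails for log-concavity, because the ball contains multimodal distributions to which Prékopa's theorem does not apply. The pricing result [14, Theorem 3.4] therefore restricts each firm to an interval on which its profit is concave for every customer. The interval depends on the rivals' prices and on bounds for the tastes, and deviations outside it are not considered.

In this paper we ask whether Prékopa's theorem survives ambiguity. For KL balls the answer is governed by the following property.

**Definition 1.2 (Hazard-concavity).** Let $H(A):=-\ln(1-P(A))$. A distribution $P$ on $\mathbb R^l$ is *hazard-concave* if
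$$H\big((1-t)A_0+tA_1\big)\ge H(A_0)^{1-t}H(A_1)^t$$
for all compact convex sets $A_0,A_1$ and all $t\in(0,1)$, with the convention $0\cdot\infty=0$.

The contributions are as follows.

- **Theory.** We prove that hazard-concavity is necessary and sufficient for a Prékopa theorem for KL balls in which the logarithm of the radius is one of the variables (Theorem 2.3). The proof also covers all Rényi balls of order above one, including $\chi^2$ balls. It shows that hazard-concavity passes to products, which gives non-Gaussian examples in every dimension (Proposition 2.4). A separate argument treats Wasserstein balls (Theorem 2.5).

- **Equilibrium.** We obtain existence of a BDRNE for log-concave payoffs, with no restriction on radii or sample sizes. When KL radii may depend on decisions, the condition on the nominal distribution cannot be weakened (Theorem 2.6).

- **Application.** We prove a robust version of the Caplin–Nalebuff theorem for logit price competition (Theorem 3.1). It fails for KL balls around gamma distributions, the family used in the experiments of [14], however small the radii are (Theorem 3.2).

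The closest results in optimization concern chance constraints. Over a divergence ball, these reduce to nominal constraints at a shifted level [11, 13]. Shen and Jiang [20] prove their convexity over Wasserstein balls of order one around log-concave and more general distributions. These are statements about level sets of worst-case probabilities. In (1.1) we need general payoffs, and we need log-concavity itself, since robust demand is multiplied by a margin and averaged over a posterior.

For Gaussian $P$, two of our intermediate statements have precedents. Hazard-concavity follows from Ehrhard's inequality [7]. Statement (ii) of Theorem 2.3, for functions of $z+\xi$, is covered by the heat-flow criterion of Ishige, Salani and Takatsu [12, Theorem 1.6]. Our proofs use neither result.

Section 2 proves the robust Prékopa theorems and the existence of a BDRNE. Section 3 treats price competition under multinomial logit (MNL) demand. Section 4 lists what remains open.

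## 2 Robust Prékopa theorems and BDRNE

For $t\in(0,1)$ and $a_0,a_1\in[0,\infty]$, write $\langle a_i\rangle:=a_0^{1-t}a_1^t$, with $0\cdot\infty=0$. A function $f$ with values in $[0,\infty]$ is log-concave if $f((1-t)z_0+tz_1)\ge\langle f(z_i)\rangle$ for all $z_0,z_1,t$. Hölder's inequality gives
$$\langle a_i\rangle+\langle b_i\rangle\le\langle a_i+b_i\rangle. \tag{2.1}$$
For finite entries, equality holds when $(a_0,b_0)$ and $(a_1,b_1)$ are linearly dependent. The inequality extends to series and integrals. In particular, a power series $F$ with nonnegative coefficients satisfies $F(\langle a_i\rangle,\langle b_i\rangle)\le\langle F(a_i,b_i)\rangle$.

We index divergences by $r\in[0,1]$. Let $D_0$ be the KL divergence, and for $r>0$ let
$$D_r(Q\|P):=\frac1r\ln\Big\|\frac{dQ}{dP}\Big\|_{L^{1/(1-r)}(P)}$$
be the Rényi divergence of order $1/(1-r)$. It is $+\infty$ unless $Q\ll P$. The value $r=1/2$ gives $\chi^2$ balls, and $r=1$ gives the ambiguity set of conditional value-at-risk. For bounded $f\ge0$ and $\epsilon>0$, put
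$$V_r(f,\epsilon):=\inf\{\mathbb E_Q[f]:D_r(Q\|P)\le\epsilon\}.$$

Let $S(y):=(1-ry)_+^{1/r}$ for $r>0$, and $S(y):=e^{-y}$ for $r=0$. With $1/0=\infty$, its inverse $S^{-1}$ maps $[0,1]$ onto $[0,1/r]$. On $[0,1/r)$ we have
$$S'=-S^{1-r},\qquad S(a)S(\nu)=S\big(a+(1-ra)\nu\big). \tag{2.2}$$
Define
$$H_r(A):=S^{-1}\big(1-P(A)\big),\qquad M_r(f):=S^{-1}\big(\mathbb E_P[S(f)]\big).$$
Thus $H_0=H$, and $M_0(f)=-\ln\mathbb E_P[e^{-f}]$ is the entropic certainty equivalent.

Let $\mathcal H_r$ be the class of distributions satisfying $H_r(A)\ge\langle H_r(A_i)\rangle$ for all $t$ and all convex Borel sets with $A\supset(1-t)A_0+tA_1$. By inner regularity, it is enough to test compact convex sets. Hence $\mathcal H_0$ is the hazard-concave class, and $\mathcal H_1$ is the log-concave class [2].

### 2.1 A one-dimensional inequality

We begin with an elementary convexity property.

**Lemma 2.1.** *On $(0,1)\times(0,1/r)$, the function*
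$$K(\gamma,\nu):=S^{-1}\big((1-\gamma)S(\nu)^{1-r}\big)$$
*is nondecreasing in each argument and satisfies $K(\langle\gamma_i\rangle,\langle\nu_i\rangle)\le\langle K(\gamma_i,\nu_i)\rangle$.*

**Proof.** Monotonicity is clear. For $r=0$, $K=\nu-\ln(1-\gamma)$ is a power series with nonnegative coefficients.

For $r>0$, write $rK=1-\Pi$, where $\Pi=(1-g_1)^{w_1}(1-g_2)^{w_2}$, $g=(\gamma,r\nu)$ and $w=(r,1-r)$. We must show that $\ln(1-\Pi)$ is convex along each curve $g_k(s)=g_k(0)e^{b_ks}$. Put
$$A:=\sum_k\frac{w_kg_kb_k}{1-g_k},\qquad B:=\sum_k\frac{w_kg_kb_k^2}{(1-g_k)^2}.$$
Then $\Pi'=-\Pi A$ and $A'=B$, so
$$(1-\Pi)^2\,\big(\ln(1-\Pi)\big)''=\Pi\big[(1-\Pi)B-A^2\big].$$
The Cauchy–Schwarz inequality gives $A^2\le B\sum_kw_kg_k$. The arithmetic–geometric mean inequality gives $\sum_kw_kg_k\le1-\Pi$. $\square$

Let $Y$ be a random variable with $\Pr(Y>y)=S(y)$. Its density on $[0,1/r)$ is $S^{1-r}$. For nonincreasing $h:[0,1/r)\to[0,1/r]$, set
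$$J(h):=S^{-1}\big(\mathbb E[S(h(Y))]\big).$$
The next proposition is the main step.

**Proposition 2.2.** *Let $h,h_0,h_1$ be nonincreasing, and suppose that $h(\langle y_i\rangle)\ge\langle h_i(y_i)\rangle$ for all $y_0,y_1\in(0,1/r)$. Then $J(h)\ge\langle J(h_i)\rangle$.*

The classical argument for $r=1$, which goes back to Henstock and Macbeath [10], moves two points so that they cut off equal fractions of two integrals. Here the two points use up equal fractions of two certainty equivalents, and a third point moves at the geometric mean of their speeds.

**Proof.** We may assume $J_i:=J(h_i)>0$. By approximation from below, we may also assume that $h_i$ is continuous, is smaller than $1/r$, and is positive exactly on $[0,b_i)$ for some $b_i<1/r$. To obtain such approximations, truncate the values and the support of $h_i$, and average over $[y,y+\delta]$. The hypothesis is preserved, and $J_i$ converges by dominated convergence.

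For $a\in[0,b_i]$, define $\nu_i(a)$ and $R_i(a)$ by
$$S(\nu_i(a))=\mathbb E[S(h_i(Y))\mid Y>a],\qquad R_i(a):=(1-ra)\nu_i(a).$$
Then $R_i(0)=J_i$, $R_i(b_i)=0$, and $0<\nu_i(a)<h_i(a)$ for $a<b_i$. By (2.2),
$$S(a+R_i(a))=\int_a^{1/r}S(h_i(y))S(y)^{1-r}dy.$$
Differentiation on $[0,b_i)$ yields
$$\gamma_i:=-R_i'=1-\frac{S(h_i)}{S(\nu_i)^{1-r}}\in(0,1),\qquad\text{that is,}\qquad h_i=K(\gamma_i,\nu_i). \tag{2.3}$$

For $\tau\in[0,1)$, define $a_i(\tau)$ by $R_i(a_i(\tau))=(1-\tau)J_i$. From now on, $\gamma_i$ and $\nu_i$ are evaluated at $a_i(\tau)$. We have $a_i(0)=0$ and $a_i'=J_i/\gamma_i$. Put
$$\bar J:=\langle J_i\rangle,\qquad a(\tau):=\int_0^\tau\langle a_i'\rangle,\qquad \gamma:=\langle\gamma_i\rangle=\frac{\bar J}{a'},\qquad \nu:=\frac{(1-\tau)\bar J}{1-ra}.$$
Hölder's inequality gives $a\le\langle a_i\rangle$. By (2.1), it follows that $1-ra\ge\langle1-ra_i\rangle$, and hence $\nu\le\langle\nu_i\rangle$. For $\tau>0$, the hypothesis, (2.3) and Lemma 2.1 now imply
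$$h(a)\ge h(\langle a_i\rangle)\ge\langle K(\gamma_i,\nu_i)\rangle\ge K(\gamma,\nu).$$
Equivalently, $S(h(a))\le(1-\gamma)S(\nu)^{1-r}$.

Let $T:=a+(1-\tau)\bar J$. Then $S(T)=S(a)S(\nu)$ and $T'=(1-\gamma)a'$. Therefore
$$S(h(a))S(a)^{1-r}a'\le S(T)^{1-r}T'=-\frac{d}{d\tau}S(T).$$
Integrate over $[0,\tau]$, and use $S(h)\le1$ beyond $a(\tau)$. Since $S$ is $1$-Lipschitz,
$$\mathbb E[S(h(Y))]\le S(\bar J)-S(T(\tau))+S(a(\tau))\le S(\bar J)+(1-\tau)\bar J.$$
Letting $\tau\to1$ gives $J(h)\ge\bar J$. $\square$

### 2.2 Divergence balls

We use two known dual formulas, valid for bounded $f$ and $\epsilon>0$. For the KL divergence [11, 18],
$$V_0(f,\epsilon)=\sup_{\lambda>0}\lambda\big(M_0(f/\lambda)-\epsilon\big).$$
For $r\in(0,1]$ [6, 17, 18],
$$V_r(f,\epsilon)=\sup_{\eta\in\mathbb R}\big\{\eta-e^{r\epsilon}\|(\eta-f)_+\|_{L^{1/r}(P)}\big\}.$$
If $f\ge0$, it suffices to take $\eta=\lambda/r>0$, and the norm then equals $\eta(1-rM_r(f/\lambda))$. Since $V_r\ge0$, both formulas become
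$$V_r(f,\epsilon)=e^{r\epsilon}\sup_{s\in\mathbb R}e^{-s}\Big(M_r(e^sf)-S^{-1}(e^{-\epsilon})\Big)_+ . \tag{2.4}$$

Below, $Z$ is any convex set in a Euclidean space, and functions on $Z\times\mathbb R^l$ are assumed Borel in the second argument.

**Theorem 2.3 (Robust Prékopa theorem).** *Let $r\in[0,1]$ and let $P$ be a distribution on $\mathbb R^l$. Consider the following statements.*

*(i) $P\in\mathcal H_r$.*

*(ii) $M_r(f(z,\cdot))$ is log-concave in $z$ for every log-concave $f:Z\times\mathbb R^l\to[0,\infty]$.*

*(iii) $V_r(f(z,\cdot),\epsilon)$ is log-concave in $z$ for every bounded log-concave $f$ and every $\epsilon>0$.*

*(iv) $V_0(f(z,\cdot),\epsilon)$ is log-concave in $(z,\ln\epsilon)$ for every bounded log-concave $f$.*

*Then (i) and (ii) are equivalent, and they imply (iii). For $r=0$, they are also equivalent to (iv).*

For $r=1$, statement (ii) is Prékopa's theorem. For $r=0$, statement (iii) concerns exactly the inner problem in [14, 19].

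**Proof.** *(i) implies (ii).* Let $h_z(y):=H_r(\{\xi:f(z,\xi)\ge y\})$, so that $S(h_z(y))=P(f(z,\cdot)<y)$. Taking $Y$ independent of $\xi$, we get
$$\mathbb E[S(h_z(Y))]=\Pr(f(z,\xi)<Y)=\mathbb E_P[S(f(z,\xi))].$$
Thus $J(h_z)=M_r(f(z,\cdot))$. The level sets of $f$ are convex, and for $z=(1-t)z_0+tz_1$,
$$(1-t)\{f(z_0,\cdot)\ge y_0\}+t\{f(z_1,\cdot)\ge y_1\}\subset\{f(z,\cdot)\ge\langle y_i\rangle\}.$$
By (i), Proposition 2.2 applies to $h_z,h_{z_0},h_{z_1}$.

*(ii) implies (i).* Given compact convex sets $A_0,A_1$, put $A_z:=(1-z)A_0+zA_1$ and
$$C:=\{(z,\xi):z\in[0,1],\ \xi\in A_z\}. \tag{2.5}$$
This set is compact and convex. Let $f=\infty$ on $C$ and $f=0$ elsewhere. Then $M_r(f(z,\cdot))=H_r(A_z)$.

*(ii) implies (iii), and (iv) when $r=0$.* By (ii), $M_r(e^sf(z,\cdot))$ is log-concave in $(z,s)$. By (2.1), $(F-G)_+$ is log-concave when $F$ is log-concave and $G$ is log-affine. Multiplication by $e^{-s}$ and maximization over $s$ also preserve log-concavity. So (iii) follows from (2.4). For $r=0$, the factor $e^{r\epsilon}$ is $1$ and the subtracted term is $\epsilon$, which is log-affine in $\ln\epsilon$. This gives (iv).

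*(iv) implies (i) when $r=0$.* Suppose that $H(A_t)<\langle H(A_i)\rangle$. With $C$ as in (2.5), let
$$f_k:=k\exp\big(-k\operatorname{dist}(\cdot,C)\big).$$
These functions are bounded, continuous and log-concave, and $M_0(f_k(z,\cdot))\to H(A_z)$. Fix a large $k$ and write $f:=f_k$, $M(z):=M_0(f(z,\cdot))$ and $V(z,\epsilon):=V_0(f(z,\cdot),\epsilon)$. Then $M(t)<\langle M(i)\rangle$.

The Gibbs variational formula $M_0(f)=\min_Q\{\mathbb E_Q[f]+D_0(Q\|P)\}$ shows that
$$M(z)=\inf_{\epsilon>0}\{V(z,\epsilon)+\epsilon\}. \tag{2.6}$$
Choose $\epsilon$ with $V(t,\epsilon)+\epsilon<\langle M(i)\rangle$, and let $\epsilon(z):=\epsilon e^{b(z-t)}$.

For $i=0,1$, the function $V(i,\cdot)$ is convex and bounded. The ratio $V(i,e)/e$ is therefore continuous in $e>0$ and tends to $0$ as $e\to\infty$. By (2.6), it tends to $\infty$ as $e\to0$. Hence $b\in\mathbb R$ can be chosen so that $V(i,\epsilon(i))/\epsilon(i)$ is the same for $i=0$ and $i=1$.

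Put $w(z):=V(z,\epsilon(z))$. The equality case of (2.1) gives
$$\langle w(i)\rangle+\epsilon=\langle w(i)+\epsilon(i)\rangle\ge\langle M(i)\rangle>w(t)+\epsilon.$$
Thus
$$w(t)<w(0)^{1-t}w(1)^t, \tag{2.7}$$
which contradicts (iv). $\square$

The theorem also supplies members of $\mathcal H_r$.

**Proposition 2.4.** *The following assertions hold.*

*(i) $\mathcal H_r\subset\mathcal H_{r'}$ for $r<r'$. In particular, every member of $\mathcal H_r$ is log-concave.*

*(ii) $\mathcal H_r$ is closed under affine images and products, and hence under convolution.*

*(iii) The Gumbel and logistic distributions, and all multivariate Gaussian distributions, are hazard-concave.*

**Proof.** *Part (i).* We have $H_{r'}=\varphi(H_r)$, where $\varphi(h):=\int_0^hS(y)^{r'-r}dy$. The ratio
$$\frac{\varphi(h)}{h\varphi'(h)}=\int_0^1\Big(\frac{S(sh)}{S(h)}\Big)^{r'-r}ds$$
is nondecreasing in $h$. So $\ln\varphi$ is increasing and concave in $\ln h$, which proves the inclusion.

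*Part (ii).* For affine images, take preimages of the sets. Now let $P,P'\in\mathcal H_r$, and let $A_0,A_1$ be compact convex sets in the product space. Define
$$f(z,\xi):=S^{-1}\big(1-P'(\{\xi':(\xi,\xi')\in A_z\})\big).$$
This function is log-concave, because the set (2.5) is convex and $P'\in\mathcal H_r$. By Fubini's theorem,
$$M_r(f(z,\cdot))=S^{-1}\big(1-(P\otimes P')(A_z)\big).$$
Theorem 2.3 shows that this is log-concave in $z$.

*Part (iii).* Up to sign, a Gumbel variable is $\ln E$ with $E$ standard exponential. For the law of $\ln E$, the equation $H([\ln a,\ln b])=h$ means $e^{-a}-e^{-b}=1-e^{-h}$. Solving for $b$ gives
$$b=B(a,h):=a+h+\sum_{k\ge1}\frac{(e^a-1)^k(e^h-1)^k}{k}.$$
This power series has nonnegative coefficients. If $A_i=[\ln a_i,\ln b_i]$ and $h_i=H(A_i)$, it follows that $B(\langle a_i\rangle,\langle h_i\rangle)\le\langle b_i\rangle$. Hence $A_t=[\ln\langle a_i\rangle,\ln\langle b_i\rangle]$ satisfies $H(A_t)\ge\langle h_i\rangle$.

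A logistic variable is a difference of independent Gumbel variables, so Part (ii) applies. Standardized sums of independent Gumbel variables are hazard-concave for the same reason. By the central limit theorem, the inequality for compact intervals passes to the standard normal law. Products and affine images then give all Gaussian laws. $\square$

The inclusion $\mathcal H_0\subset\mathcal H_1$ is strict. For a gamma distribution, $s\mapsto H([s,\infty))$ is infinite at $0$ and is positive and finite for $s>0$, so it is not log-concave.

### 2.3 Wasserstein balls

Fix a norm on $\mathbb R^l$ and an order $\kappa\in[1,\infty)$. Let $V_W(f,\epsilon)$ be the infimum of $\mathbb E_Q[f]$ over all distributions $Q$ on $\mathbb R^l$ within Wasserstein distance $\epsilon>0$ of $P$.

**Theorem 2.5.** *Let $P$ be log-concave, and let $f:Z\times\mathbb R^l\to[0,\infty)$ be bounded, continuous and log-concave. Then $V_W(f(z,\cdot),\epsilon)$ is log-concave in $(z,\ln\epsilon)$.*

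**Proof.** Strong duality [1, 9] states that
$$V_W(f,\epsilon)=\sup_{\lambda>0}\Big\{\mathbb E_P\Big[\inf_v\big(f(\xi+v)+\lambda\|v\|^\kappa\big)\Big]-\lambda\epsilon^\kappa\Big\}.$$
Let $F(z,s,\xi):=e^sf(z,\xi)$. For $w=(z,s,\xi)$, define
$$g(w):=\inf_v\{F(w+v)+\|v\|^\kappa\},$$
where $v$ is added to the last component. Then
$$V_W(f(z,\cdot),\epsilon)=\sup_se^{-s}\big(\mathbb E_P[g(z,s,\xi)]-\epsilon^\kappa\big)_+ .$$
By Prékopa's theorem and the argument used for (2.4), it suffices to show that $g$ is log-concave.

Fix $w=(1-t)w_0+tw_1$ and $v$. Consider the segment of pairs $a_0,a_1\ge0$ with $(1-t)a_0+ta_1=1$. The continuous function
$$a_1^\kappa F(w_0+a_0v)-a_0^\kappa F(w_1+a_1v)$$
is nonnegative at one end and nonpositive at the other. At one of its zeros, the equality case of (2.1) applies, and
$$\langle g(w_i)\rangle\le\big\langle F(w_i+a_iv)+a_i^\kappa\|v\|^\kappa\big\rangle=\langle F(w_i+a_iv)\rangle+\langle a_i\rangle^\kappa\|v\|^\kappa\le F(w+v)+\|v\|^\kappa.$$
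Taking the infimum over $v$ finishes the proof. $\square$

### 2.4 Existence of BDRNE

We now return to (1.1).

**Assumption 2.1.** For each player $j$, the following conditions hold.

(a) $\mathcal X_j$ is nonempty, compact and convex. The payoff $u_j\ge0$ is bounded and continuous, and it is log-concave in $(x_j,\xi)$ for each $x_{-j}$.

(b) $Q_\theta$ is the law of $\theta+\zeta$, where $\zeta\sim P_j$. Either $\mathcal Q_j^\theta$ is a $D_r$ ball and $P_j\in\mathcal H_r$, or it is a Wasserstein ball and $P_j$ is log-concave.

(c) The posterior $\mu_j$ is log-concave.

Different players may use different kinds of balls. Condition (c) holds for every sample when the prior and $P_j$ have log-concave densities, since the likelihood of a location parameter is then log-concave. For example, Gaussian, logistic or Gumbel noise with a Gaussian prior satisfies (b) and (c) for every ball considered here.

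**Theorem 2.6 (Existence of an equilibrium).** *The following assertions hold.*

*(i) Under Assumption 2.1, a BDRNE exists for all positive radii. The radius of a KL ball may also be a positive, continuous and log-convex function of the player's own decision.*

*(ii) If $P$ is not hazard-concave, there is a two-player game with no BDRNE that satisfies (a) and (c) and has KL balls around $P$ with radii as in (i).*

**Proof.** *Part (i).* Let $\mathcal B_j$ be the ball around $P_j$. The balls commute with translation, so the integrand in (1.1) is
$$v_j(x,\theta):=\inf_{Q\in\mathcal B_j}\mathbb E_Q[u_j(x,\theta+\zeta)].$$
By Theorem 2.3 or 2.5, it is log-concave in $(x_j,\theta)$. By Prékopa's theorem, its posterior mean is log-concave in $x_j$.

The ball $\mathcal B_j$ is tight. For a Wasserstein ball, first moments are bounded. For a divergence ball, $D_0\le D_r$, and the entropy inequality gives
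$$Q(A)\le\frac{\epsilon_j+\ln2}{\ln(1/P_j(A))},\qquad Q\in\mathcal B_j. \tag{2.8}$$
Since $u_j$ is bounded and uniformly continuous on compact sets, $v_j$ and its posterior mean are continuous. A game with compact convex action sets and continuous payoffs, each quasi-concave in the player's own decision, has a pure equilibrium [5].

For a variable KL radius, use statement (iv) of Theorem 2.3 and the fact that $V_0$ is nonincreasing in $\epsilon$. Continuity persists because $V_0$ is convex in $\epsilon$ and uniformly bounded, and hence locally Lipschitz in $\epsilon$ uniformly in $(x,\theta)$.

*Part (ii).* Take $f$, $\epsilon(\cdot)$, $w$ and $t$ as in (2.7), and let both posteriors be concentrated at $0$. Player 1 chooses $z\in[0,1]$ and has payoff $e^{-zy}f(z,\xi)$ and radius $\epsilon(z)$. Player 2 chooses $y\in[-R,R]$ and has payoff $e^{y(z-t)}$. By (2.7), $w(0)$ and $w(1)$ are positive. Choose $R$ so that
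$$e^{-tR}\sup f<w(0),\qquad e^{tR}\sup f<e^Rw(1).$$
Suppose that $(z,y)$ is an equilibrium. If $z>t$, then $y=R$ and player 1 prefers $0$. If $z<t$, then $y=-R$ and player 1 prefers $1$. If $z=t$, then (2.7) gives $e^{-ty}w(t)<\max\{w(0),e^{-y}w(1)\}$, so player 1 again deviates. $\square$

## 3 BDRNE in price competition under MNL demand

Consider $n$ single-product firms. Firm $j$ has marginal cost $c_j\ge0$, product characteristics $x_j\in\mathbb R^l$ and quality $\delta_j\in\mathbb R$. It may charge any price $p_j\in[c_j,\infty)$. A customer with taste $\beta\in\mathbb R^l$ and price sensitivity $\alpha>0$ buys product $j$ with probability $q_j(\alpha p,\beta)$, where
$$q_j(y,\beta):=\frac{e^{\delta_j+\beta^Tx_j-y_j}}{1+\sum_{k=1}^ne^{\delta_k+\beta^Tx_k-y_k}}.$$

The firms face ambiguity about the distribution of $\beta$. The sensitivity $\alpha$ is either constant or varies across customer segments according to a known distribution. In the second case, the worst taste distribution is taken segment by segment. Firm $j$ thus maximizes $(p_j-c_j)d_j(p)$, where
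$$d_j(p):=\mathbb E_\alpha[G_j(\alpha p)],\qquad G_j(y):=\int\inf_{Q\in\mathcal Q_j^\theta}\mathbb E_Q[q_j(y,\beta)]\,\mu_j(d\theta). \tag{3.1}$$
Following [14], we call a pure equilibrium of this game a BDRNE-MNL. We write $\sigma(s):=1/(1+e^{-s})$.

### 3.1 Existence of BDRNE-MNL

**Theorem 3.1 (Existence of BDRNE-MNL).** *Let Assumption 2.1 (b) and (c) hold with $\xi=\beta$. Suppose that $\alpha$ is constant, or that it has a log-concave density $\varphi$ on $(0,\infty)$ and $\mathbb E[\alpha^{-s}]<\infty$ for some $s>1$. Then each firm's objective is quasi-concave in its own price on $[c_j,\infty)$, and a BDRNE-MNL exists.*

The condition on $\alpha$ holds for every gamma distribution with shape greater than one. The change of variables that handles a random $\alpha$ is the device of Caplin and Nalebuff [4].

**Proof.** The function $q_j$ is log-concave in $(y,\beta)$. As in the proof of Theorem 2.6, $G_j$ is continuous and log-concave. It is positive because the balls are tight. Hence $d_j$ is positive and continuous.

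We claim that $1/d_j$ is convex. This is immediate for constant $\alpha$. Otherwise, $F(y,\alpha):=G_j(y)\varphi(\alpha)$ is log-concave, so $F^{-1/2}$ is convex with values in $(0,\infty]$. Substituting $\alpha=1/b$ gives
$$d_j(p)=\int_0^\infty\Big(b\,F^{-1/2}(p/b,1/b)\Big)^{-2}db.$$
The expression in parentheses is a perspective of a convex function, so it is convex in $(p,b)$. The Borell–Brascamp–Lieb theorem [2, 3] states that integrating a $(-1/2)$-concave function over one real variable gives a $(-1)$-concave function. This proves the claim. It follows that each set $\{p_j:p_j-c_j\ge\pi/d_j(p)\}$ with $\pi\ge0$ is an interval, so the objective is quasi-concave.

It remains to bound the best responses. Demand is nondecreasing in the rivals' prices. A margin of one therefore earns at least $d_j(c_j+1,c_{-j})>0$.

For an upper bound, evaluate (3.1) at the nominal distribution. Let $\theta\sim\mu_j$, $\zeta\sim P_j$, $\alpha$ and a standard logistic variable $L$ be independent, and put $X:=\delta_j+(\theta+\zeta)^Tx_j+L$. At margin $m$ we have $q_j\le\sigma(\delta_j+\beta^Tx_j-\alpha m)$, so the profit is at most
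$$m\Pr(X\ge\alpha m)\le m^{1-s}\,\mathbb E[X_+^s]\,\mathbb E[\alpha^{-s}]. \tag{3.2}$$
For constant $\alpha$, take $s=2$. Log-concave distributions have all moments, so this bound tends to zero as $m\to\infty$.

Thus, for some $R\ge1$, every margin above $R$ is strictly worse than a margin of one, whatever the rivals charge. The game on $\prod_j[c_j,c_j+R]$ has an equilibrium by [5], and it is an equilibrium of the unrestricted game. $\square$

### 3.2 Nonexistence under gamma tastes

Theorem 2.6 (ii) uses an artificial game and a variable radius. We now show that log-concave tastes do not suffice in the pricing game itself, with constant radii.

Take $n=2$, $l=1$, $\alpha=1$, $(x_1,x_2)=(1,0)$, $\delta_1=c_1+\Delta$ and $\delta_2=c_2$. Let $Q_\theta$ be the gamma distribution with shape $k\ge1$ and rate $\theta$, and let both firms use KL balls.

**Theorem 3.2 (Nonexistence of BDRNE-MNL).** *Fix any $k\ge1$ and $\epsilon_1,\epsilon_2>0$. For every sufficiently small $\theta^*>0$, there is a nonempty open interval of values of $\Delta$ for which the following assertions hold.*

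*(i) If both firms know that $\theta=\theta^*$, there is no BDRNE-MNL.*

*(ii) Suppose that firm $j$ has a gamma prior for $\theta$ and observes $N_j$ independent draws from $Q_{\theta^*}$. With probability one, there is no BDRNE-MNL once $\min(N_1,N_2)$ is large enough.*

These tastes are log-concave. When $\theta^*$ is known, the same market therefore has an equilibrium without ambiguity [4], and also with Wasserstein balls of any radii by Theorem 3.1. The proof shows that KL ambiguity makes the best response of firm 1 jump. A version of Theorem 2.3 in transformed coordinates controls the response of firm 2.

**Proof.** *Part (i).* Write $\theta=\theta^*$ and $m_j:=p_j-c_j$, and put
$$\omega:=\Delta-\ln(1+e^{-m_2}),\qquad d:=m_1-\omega.$$
Then $q_1=\sigma(\beta-d)$ and $q_2=\sigma(-m_2)\sigma(d-\beta)$. The two objectives are
$$(\omega+d)W_1(d)\qquad\text{and}\qquad m_2\,\sigma(-m_2)W_2(d),$$
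where
$$W_1(d):=\inf_{Q\in\mathcal Q_1^\theta}\mathbb E_Q[\sigma(\beta-d)],\qquad W_2(d):=\inf_{Q\in\mathcal Q_2^\theta}\mathbb E_Q[\sigma(d-\beta)].$$

*Step 1: the function $\eta:=W_2'/W_2$ is strictly decreasing, with values in $(0,1)$.* Let $\Lambda(b):=-\ln Q_\theta(\beta>b)$ for $b>0$. Then
$$\frac1{\Lambda'(b)}=\int_0^\infty(1+s/b)^{k-1}e^{-\theta s}ds$$
is log-convex in $b$. So $\Lambda'$ is log-concave, and by Prékopa's theorem so is $\Lambda$. The inverse $T:\mathbb R\to(0,\infty)$ of $\ln\Lambda$ is therefore convex.

The variable $\zeta:=\ln\Lambda(\beta)$ is the logarithm of a standard exponential variable, and its law is hazard-concave by Proposition 2.4. KL balls are invariant under this change of variable, and $\sigma(d-T(\zeta))$ is log-concave in $(d,\zeta)$. By Theorem 2.3, $W_2$ is log-concave.

Next, let $Q_{d,s}$ have density proportional to $\exp(-s\sigma(d-\beta))$ with respect to $Q_\theta$. Its divergence from $Q_\theta$ is real analytic in $(d,s)$, since $\sigma$ is bounded and holomorphic on a strip. The divergence vanishes at $s=0$, and its $s$-derivative is $s\operatorname{Var}_{Q_{d,s}}(\sigma(d-\beta))>0$ for $s>0$. It tends to infinity with $s$, because $\sigma(d-\beta)$ has no atoms. Hence it equals $\epsilon_2$ at a unique $s(d)>0$, which is analytic in $d$.

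By the Gibbs variational formula, $Q_{d,s(d)}$ attains $W_2(d)$. Thus $W_2$ is analytic, and the envelope theorem gives
$$W_2'(d)=\mathbb E_{Q_{d,s(d)}}\big[\sigma(d-\beta)\sigma(\beta-d)\big]\in(0,W_2(d)).$$
The function $\eta$ is positive, analytic and nonincreasing. It is not constant, since $W_2\le1$. So it is strictly decreasing. The same tilting argument shows that $W_1$ is positive, continuous and strictly decreasing.

*Step 2: the optimality condition of firm 2.* At an equilibrium, $m_2>0$. Since $\partial d/\partial m_2=-\sigma(-m_2)$, the first-order condition is
$$(1-1/m_2)(1+e^{m_2})=1-\eta(d).$$
The left side is nonpositive on $(0,1]$ and increases from $0$ to $\infty$ on $[1,\infty)$. By Step 1, the equation determines $m_2$ as a strictly increasing function of $d$. Every equilibrium therefore satisfies
$$\Delta=\omega+\chi(d),\qquad d\in\mathcal S(\omega):=\arg\max_{d'\in\mathbb R}\,(\omega+d')W_1(d'), \tag{3.3}$$
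where $\chi(d):=\ln(1+e^{-m_2(d)})$ is strictly decreasing. Neither $\chi$ nor $\mathcal S$ depends on $\Delta$.

*Step 3: for small $\theta$, some $d^\circ>0$ belongs to no set $\mathcal S(\omega)$.* Write $\beta=B/\theta$, where $B$ has the gamma law $P$ of rate one. For $b\ge0$, put
$$g(b):=\inf\{Q(B>b):D_0(Q\|P)\le\epsilon_1\}.$$
As $\theta\to0$, the function $\sigma((B-b)/\theta)$ converges $P$-almost surely to the indicator of $\{B>b\}$. By (2.8), $W_1(b/\theta)\to g(b)$. Also by (2.8), $g(b)\to g(0)=1$ as $b\to0$. Fix $b_1>0$ with $g(b_1)>0$.

For small $b$, let $w:=\epsilon_1/\ln(1/P(B\le b))$. By convexity of the divergence, the mixture $(1-w)P+wP(\cdot\mid B\le b)$ lies in the ball. Thus $1-g(b)\ge w$. Since $P(B\le b)\sim b^k/\Gamma(k+1)$, we get $(1-g(b))/b\to\infty$. Hence some $b_0\in(0,b_1)$ satisfies
$$\frac1{g(b_0)}>\Big(1-\frac{b_0}{b_1}\Big)\frac1{g(0)}+\frac{b_0}{b_1}\,\frac1{g(b_1)}.$$

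For all small $\theta$, the graph of $1/W_1$ at $d^\circ:=b_0/\theta$ therefore lies strictly above one of its chords. If $d^\circ\in\mathcal S(\omega)$, with optimal value $\pi>0$, then $(\omega+d)/\pi$ is an affine minorant of $1/W_1$ that touches it at $d^\circ$. This is impossible.

*Step 4: a gap in the possible values of $\Delta$.* Comparison with the nominal distribution gives $dW_1(d)\to0$ as $d\to\infty$. So $\mathcal S$ has nonempty values, is locally bounded and has a closed graph. It is also monotone. Indeed, if $\omega<\omega'$, $d\in\mathcal S(\omega)$ and $d'\in\mathcal S(\omega')$, adding the two optimality inequalities gives $W_1(d')\ge W_1(d)$, and hence $d'\le d$.

For $\omega\le-d^\circ$, we have $\mathcal S(\omega)\subset(d^\circ,\infty)$, because optimal margins are positive. For large $\omega$, we have $\mathcal S(\omega)\subset(-\infty,d^\circ)$, because
$$\omega W_1(0)>\omega W_1(d^\circ)+\sup_{d\ge0}dW_1(d).$$
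The values of $\omega$ for which $\mathcal S(\omega)$ meets $(d^\circ,\infty)$ form a nonempty closed set. The same holds for $(-\infty,d^\circ)$, and the two sets cover $\mathbb R$. They therefore have a common point $\omega^*$.

Let $d_-<d^\circ<d_+$ be the points of $\mathcal S(\omega^*)$ nearest to $d^\circ$ on each side. By monotonicity, $d\in\mathcal S(\omega)$ implies that either $\omega\le\omega^*$ and $d\ge d_+$, or $\omega\ge\omega^*$ and $d\le d_-$. Consequently, (3.3) has no solution when
$$\omega^*+\chi(d_+)<\Delta<\omega^*+\chi(d_-).$$
This interval is nonempty by Step 2.

*Part (ii).* A gamma prior with shape $a$ and rate $b$ gives a gamma posterior with shape $a+kN_j$ and rate $b+\sum_i\beta_i$. By the strong law of large numbers, with probability one,
$$\int|1/\theta-1/\theta^*|^2\,\mu_j(d\theta)\to0.$$
Displaying the dependence on $\theta$, we have
$$|W_j(d;\theta)-W_j(d;\theta^*)|\le|1/\theta-1/\theta^*|\sup_{D_0(Q\|P)\le\epsilon_j}\mathbb E_Q[B].$$
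The supremum is at most $2(\epsilon_j+\ln\mathbb E_P[e^{B/2}])<\infty$. So the demands (3.1) converge uniformly to those of Part (i).

The bound (3.2) with $s=2$ holds with a constant that is uniform over large samples. So does the positive lower bound on profit at a margin of one. All equilibrium margins thus lie in a fixed compact set. A sequence of equilibria with $\min(N_1,N_2)\to\infty$ would have a cluster point, and this point would be an equilibrium of the game in Part (i), a contradiction. $\square$

## 4 Concluding remarks

Prékopa's theorem extends to worst-case expectations, and the condition it requires of the nominal distribution depends on the ambiguity set. Log-concavity suffices for Wasserstein balls, while KL balls lead to the smaller class of hazard-concave distributions. In price competition, this difference can decide whether an equilibrium exists.

Three questions remain open. First, the necessity of hazard-concavity is proved with the radius as a variable. For a single fixed radius, we have shown that hazard-concavity is sufficient and that log-concavity is not, but we have not identified the exact class. Second, Theorem 3.1 allows heterogeneous price sensitivity but does not place its distribution inside the ambiguity ball. A joint ball for $(\beta,\alpha)$, as in [14], needs a different argument, because the product $\alpha p_j$ destroys joint log-concavity. Third, we have not addressed uniqueness of the equilibrium or convergence of best-response iterations.
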